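# Layered Block Newton Algorithm for $\ell_0$-Regularized Optimization: Quadratic Convergence at Degenerate Minimizers with a Dimension-Free Number of Hessian Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye and Li proved that a block Newton method for $\ell_0$-regularized optimization converges quadratically if, near the limit, the loss is strongly convex with a Lipschitz Hessian. We prove a theorem for every even $m$ whose case $m=2$ covers this setting. Suppose that, on the support of an accumulation point, the loss grows at least like the $m$th power of the distance to that point and has a Lipschitz $m$th derivative. We give a globally convergent method that then converges Q-quadratically. It needs no convexity, analyticity or nonsingularity, and the number of Hessian blocks it evaluates per iteration depends on $m$ alone. For a locally convex loss, fewer than $m^2/2$ blocks suffice, and the minimizers may be nonisolated. If the $m$th derivative is merely continuous, no deterministic method with boundedly many evaluations per iteration can guarantee an order above one.

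**Keywords:** sparse optimization, Newton method, singular Hessian, growth condition, quadratic convergence

## 1 Introduction

Sparse models in compressed sensing, statistics and learning are often fitted by solving
$$\min_{x\in\mathbb R^n}\ \Phi(x):=f(x)+\lambda\|x\|_0. \tag{1.1}$$
Here $\lambda>0$, $\|x\|_0$ is the number of nonzero entries of $x$, and the loss $f$ is $C^2$ and bounded below.

The basic first-order method for (1.1) is iterative hard thresholding [3, 4]. Among second-order methods, NL0R of Zhou, Pan and Xiu [2] takes Newton steps on an estimated support $T$. The method MBNL0R of Ye and Li [1] does so using only the diagonal Hessian block indexed by $T$. Their main result [1, Theorems 4 and 5] gives quadratic convergence of the whole sequence when $f$ is strongly convex with a Lipschitz Hessian near an accumulation point. It requires a thresholding parameter $\tau=O(1/n)$.

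Weaker hypotheses are known. Zhou, Xiu, Wang and Peng [5] need positive definiteness only on the support. Wu, Pan and Yang [6] obtain superlinear convergence under an error bound, and Xia, Tao and Yin [7] obtain convergence and support identification under the Kurdyka–Łojasiewicz property. For convex problems with solution set $X$, an error bound $\operatorname{dist}(x,X)\le C\|\nabla f(x)\|^\gamma$ yields a quadratic rate if $\gamma=1$ [8] and a superlinear rate if $\gamma>1/2$ [9]. These rates do not cover even $t^4$, for which $\gamma=1/3$.

Two other lines of work do treat such minimizers. Tensor methods have order $m/(m-1)$ on functions that are uniformly convex of degree $m$ with a Lipschitz $m$th derivative [10, 11]. They minimize a regularized Taylor polynomial of degree $m$ at each step. Deflation [12–14] restores quadratic convergence at isolated complex zeros of analytic systems. Its cost bounds involve the multiplicity or depth of the zero, which real growth does not control. For instance, the critical point of $(x_1^2+x_2^2)^2$ is not isolated over $\mathbb C$. This raises a question: can growth of any finite order replace strong convexity, while each iteration evaluates only a dimension-free number of Hessian blocks?

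We answer it with a layered block Newton method (LBNL0R). For every $\tau<1/L$, where $L$ is the smoothness constant of $f$, all its accumulation points are $\tau$-stationary. Under growth of order $m$ and a Lipschitz $m$th derivative it converges Q-quadratically in two cases:

- at an isolated minimizer, without convexity, using $m^{O(m)}$ Hessian blocks per iteration;
- for a locally convex loss, with possibly nonisolated minimizers, using fewer than $m^2/2$ blocks.

These counts assume that $m$ is known. Otherwise the rate still holds, with a cost per iteration that is eventually bounded. For $m=2$ one block is used. A change of algorithm is necessary, since MBNL0R can be sublinear when $m=4$.

Several ingredients come from earlier work. Alternating differentiation with elimination is the idea of deflation, especially in Lecerf's form [12]. Differentiation along a chosen direction appears in the two-step method of Lee, Li and Zhi [15] and in the $p$-factor method [16]. We use a classical fact on gradient maps [17, 18], Schulz's subspaces for convex functions of finite type [19], and standard algorithmic differentiation [20]. The globalization is a watchdog strategy [21] with residual-based thresholds in the spirit of [7, 22]. The new points are that $m/2$ layers suffice in every dimension, that they can be computed from a dimension-free number of Hessian blocks, and that they give order two with only a Lipschitz $m$th derivative.

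Section 2 collects preliminaries and Section 3 states the method. Section 4 proves global and quadratic convergence. Section 5 gives an example and a lower bound, and Section 6 concludes.

**Notations.** Norms are Euclidean or spectral. For $T\subseteq\{1,\dots,n\}$, $\mathbb R^T$ is the space of vectors supported in $T$, identified with $\mathbb R^{|T|}$. When $T$ is clear, $\phi$ is the restriction of $f$ to $\mathbb R^T$. Its gradient is $\nabla_Tf$, and its Hessian is the *Hessian block* $\nabla_T^2f$. We write $D^j\phi$ for the $j$th derivative and $\partial_z^j$ for $j$-fold differentiation along $z$, with $\partial_z^0$ the identity. All projectors are orthogonal.

## 2 Preliminaries

As in [1, 2], we assume throughout that $f$ is strongly smooth with constant $L>0$:
$$f(z)\le f(x)+\langle\nabla f(x),z-x\rangle+\tfrac L2\|z-x\|^2\qquad\text{for all }x,z. \tag{2.1}$$
The set $\operatorname{Prox}_{\tau\lambda\|\cdot\|_0}(z)$ consists of the minimizers of $\frac12\|\cdot-z\|^2+\tau\lambda\|\cdot\|_0$. They keep the entries with $|z_i|>\sqrt{2\tau\lambda}$, set those with $|z_i|<\sqrt{2\tau\lambda}$ to zero, and do either at equality.

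**Definition 1** ([2]). A point $x$ is *$\tau$-stationary* if $x\in\operatorname{Prox}_{\tau\lambda\|\cdot\|_0}(x-\tau\nabla f(x))$, that is, if
$$\begin{cases}\nabla_if(x)=0\ \text{ and }\ |x_i|\ge\sqrt{2\tau\lambda},& i\in\operatorname{supp}(x),\\ |\nabla_if(x)|\le\sqrt{2\lambda/\tau},& i\notin\operatorname{supp}(x).\end{cases} \tag{2.2}$$

We put $T_\tau(x):=\{i:|x_i-\tau\nabla_if(x)|\ge\sqrt{2\tau\lambda}\}$. The next condition replaces strong convexity.

**Definition 2.** Let $m\ge2$ be even and $T=\operatorname{supp}(x^*)$. We call $x^*$ a *minimizer of order $m$* if there are $c>0$ and an open ball $U\subseteq\mathbb R^T$ centered at $x^*$ such that $D^m\phi$ exists and is Lipschitz on $U$, and
$$\phi(x)-\phi(x^*)\ge c\operatorname{dist}(x,X)^m\quad(x\in U),\qquad X:=\{x\in U:\phi(x)=\phi(x^*)\}. \tag{2.3}$$
We consider two cases: **(A)** $X=\{x^*\}$, and **(B)** $\phi$ is convex on $U$.

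At a $\tau$-stationary point, the hypotheses of [1, Theorem 5] imply both cases with $m=2$. If $f$ is real analytic, every local minimizer has some order $m$ by the Łojasiewicz inequality [24].

We need three known facts.

**Proposition 1** (Bochnak–Łojasiewicz [23]). *If $g$ is real analytic near $x^*$ and $g(x^*)=0$, then $\|x-x^*\|\,\|\nabla g(x)\|\ge\frac12|g(x)|$ near $x^*$.*

**Proposition 2** (cf. [17, 18]). *Let $P$ be a homogeneous polynomial of degree $j\ge2$, and let $z$ maximize the rank of $\nabla^2P$. Then $P$ vanishes on $\ker\nabla^2P(z)$.*

*Proof.* Near $z$ the map $\nabla P$ has constant rank. Hence its local image is a manifold $N$ and its local fibre $F$ through $z$ is a manifold. At $x\in F$ the tangent space of $F$ is $\ker\nabla^2P(x)$. By symmetry this is the orthogonal complement of the range of $\nabla^2P(x)$, and that range is the tangent space of $N$ at $\nabla P(z)$. So the tangent space of $F$ is constant, and $F$ is an open piece of $z+\ker\nabla^2P(z)$.

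For $v$ in this kernel we get $\nabla P(z+tv)=\nabla P(z)$ for small $t$. The coefficient of $t^{j-1}$ gives $\nabla P(v)=0$, and Euler's identity gives $P(v)=0$. ∎

For symmetric $B=\sum_i\beta_iv_iv_i^\top$ with orthonormal $v_i$, and $\theta>0$, put
$$E_\theta(B):=\sum_{\beta_i>\theta}v_iv_i^\top,\qquad B_\theta^+:=\sum_{\beta_i>\theta}\beta_i^{-1}v_iv_i^\top.$$

**Proposition 3.** *Let $Q$ be a projector and $A=QAQ\succeq\sigma Q$. If $B$ is symmetric and $\|B-A\|<\theta<\sigma/2$, then*
$$\|B_\theta^+\|\le2/\sigma,\qquad\|E_\theta(B)-Q\|\le(2/\sigma)\|B(I-Q)\|.$$

*Proof.* By Weyl's inequality, exactly $\operatorname{rank}Q$ eigenvalues of $B$ exceed $\theta$, and these exceed $\sigma/2$. Projectors $E,Q$ of equal rank satisfy $\|E-Q\|=\|E(I-Q)\|$ [25, Section 2.5]. Apply this to $E=E_\theta(B)=B_\theta^+B$. ∎

Once its index set has settled, MBNL0R solves $(\nabla^2\phi+\mu I)d=-\nabla\phi$ with $\mu>0$. At a degenerate minimizer this step is too short in the flat directions (see Section 5). We therefore use other equations in those directions.

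## 3 Layered Block Newton Method

The idea can be seen on the nonconvex function $\phi(a,b)=(a-b^2)^2+b^6$. The equation $\partial_a\phi=0$ is regular in $a$, and eliminating $a$ leaves $b^6$. The fifth derivative of $b^6$ has a simple zero at the solution. In general, layer $j=2,4,\dots$ eliminates one block of variables using derivatives of order $j-1$.

We give two routines for the direction $d$. Both take an index set $T$, a point $y\in\mathbb R^T$, an even *depth* $p$, and a list $\xi=(\xi_4,\xi_6,\dots,\xi_p)$ of vectors in $\mathbb R^n$. The list is empty if $p=2$, and we set $\xi_2=0$. The vectors $y$, $x^*$ and $\xi_j$ are restricted to the relevant coordinates without change of notation. Put
$$h:=\|\nabla\phi(y)\|,\qquad\theta:=h^{1/p}.$$
Both routines return $d=0$ if $h=0$.

> **Algorithm 1** (direction for case (A))
>
> **S0.** Let $q_2$ be the Taylor polynomial of degree $p$ of $\phi$ at $y$. Set $K_2=T$ and $j=2$.
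>
> **S1.** Put $\psi_j=\partial_{\xi_j}^{j-2}q_j$ and $B_j=\nabla^2\psi_j(y)$. Scan the columns of $B_j$ in order, and keep a column if its distance to the span of those already kept exceeds $\theta$. Let $J_j\subseteq K_j$ index the kept columns, and put $K_{j+2}=K_j\setminus J_j$.
>
> **S2.** If $(B_j)_{J_j,J_j}$ is singular, return $d=0$. Otherwise let $C_j$ be its inverse padded with zeros ($C_j=0$ if $J_j=\emptyset$). For $v\in\mathbb R^{K_{j+2}}$ define $\Gamma_j(v)=x^{(p)}$, where
> $$x^{(0)}=(y_{J_j},v),\qquad x^{(i+1)}=x^{(i)}-C_j\nabla\psi_j(x^{(i)}). \tag{3.1}$$
>
> **S3.** If $j=p$, return $d=\Gamma_2\circ\Gamma_4\circ\dots\circ\Gamma_p(y_{K_{p+2}})-y$. Otherwise let $q_{j+2}$ be the Taylor polynomial of degree $p$ of $q_j\circ\Gamma_j$ at $y$, increase $j$ by 2, and go to S1.

The polynomials $q_j$ have about $|T|^p/p!$ coefficients, but they are never formed. By a *call* we mean an evaluation of $\nabla q_2$ and $\nabla^2q_2$ at one point.

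**Lemma 3.1** (Cost). *Algorithm 1 can be executed with $p^{O(p)}$ calls and $p^{O(p)}|T|^3$ further operations. The constants in the exponents are absolute.*

*Proof.* A *circuit* of size $N$ over a map $g$ is a program with $N$ lines. Each line applies $g$ to an affine function of the input and earlier results, and the output is another such affine function. By the chain rule, the value and Jacobian of the circuit cost $N$ values and Jacobians of $g$ and $O(N^2)$ matrix products. We show that $\nabla q_{j+2}$ is a circuit of size at most $2p^5$ over $\nabla q_j$.

Each coefficient of a polynomial in $t$ of degree below $N$ is a fixed linear combination of its values at $0,\dots,N-1$. Applied to $\nabla q_j(x+t\xi_j)$, this makes $\nabla\psi_j$ a circuit of size $p$. Applied to $\nabla\psi_j(x+t\mu)$, it makes $(x,\mu)\mapsto\nabla^2\psi_j(x)\mu$ a circuit of size $p^2$.

By the chain rule, $\nabla(q_j\circ\Gamma_j)(v)$ is the $K_{j+2}$-part of $\mu^{(0)}$, where
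$$\mu^{(p)}=\nabla q_j(x^{(p)}),\qquad\mu^{(i)}=\mu^{(i+1)}-\nabla^2\psi_j(x^{(i)})C_j^\top\mu^{(i+1)}.$$
Together with (3.1), this is a circuit of size $p^2+1+p^3\le2p^3$.

To truncate it, run it on the input $y+t(v-y)$ and store every intermediate vector as its $p$ coefficients modulo $t^p$. One line then applies $\nabla q_j$ to a curve of degree below $p$. The result has degree below $p^2$, so its coefficients come from $p^2$ values of $\nabla q_j$. The sum of the $p$ output coefficients is $\nabla q_{j+2}(v)$. This gives size at most $2p^5$.

Thus $\nabla q_j$ is a circuit of size at most $(2p^5)^{j/2-1}$ over $\nabla q_2$. At layer $j$, the algorithm needs one Jacobian of $\nabla\psi_j$ in S1 and $p$ values of $\nabla\psi_j$ for the output in S3. Column selection and inversion cost $O(|T|^3)$. ∎

With $M_i:=\partial_a^i\nabla^2\phi(y)$, a call at $y+a$ is given by
$$\nabla^2q_2(y+a)=\sum_{i=0}^{p-2}\frac{M_i}{i!},\qquad\nabla q_2(y+a)=\nabla\phi(y)+\sum_{i=0}^{p-2}\frac{M_i\,a}{(i+1)!}. \tag{3.2}$$
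We *implement* Algorithm 1 by the program of Lemma 3.1, replacing $M_i$ with the $i$th forward difference quotient of $t\mapsto\nabla^2\phi(y+ta)$ with step $h^2$. A call then uses $p-1$ Hessian blocks and no higher derivative. This version is defined for every $C^2$ loss, and it is the one used below.

For convex $\phi$ the eliminations can be replaced by projections, which is much cheaper.

> **Algorithm 2** (direction for case (B))
>
> **S0.** Set $w_2=y$, $\hat\Pi_2=I$ and $j=2$.
>
> **S1.** With $z=\hat\Pi_j\xi_j$, put
> $$\psi_j(x)=h^{2-j}\sum_{i=0}^{j-2}(-1)^i\binom{j-2}{i}\phi\big(x+(\tfrac j2-1-i)hz\big),$$
> $$b_j(x)=\hat\Pi_j\nabla\psi_j(x),\qquad B_j(x)=\hat\Pi_j\nabla^2\psi_j(x)\hat\Pi_j.$$
>
> **S2.** Set $w_{j+2}=w_j-[B_j(w_j)]_\theta^+\,b_j(w_j)$. If $j=p$ or $E_\theta(B_j(w_j))=\hat\Pi_j$, return $d=w_{j+2}-y$.
>
> **S3.** Set $\hat\Pi_{j+2}=\hat\Pi_j-E_\theta(B_j(w_{j+2}))$, increase $j$ by 2, and go to S1.

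Each $\hat\Pi_j$ is a projector, because the range of $B_j$ lies in that of $\hat\Pi_j$. Since $1+3+\dots+(p-1)=p^2/4$, Algorithm 2 uses at most $p^2/4$ gradients, $p^2/4+(p-2)^2/4<p^2/2$ Hessian blocks, and $p-1$ eigendecompositions of order $|T|$.

At a degenerate minimizer, a step that squares the distance may still increase $f$. We therefore monitor step lengths instead of using an Armijo rule.

> **Algorithm 3** (LBNL0R)
>
> **S0.** Choose $0<\tau<\hat\tau<1/L$, $\delta>0$, $u^0\in\mathbb R^n$, one of Algorithms 1 and 2, and a *schedule* $\{(p_l,\xi^l)\}_{l\ge0}$ of depths and lists. Set $k=l=0$.
>
> **S1.** Take $y^l\in\operatorname{Prox}_{\hat\tau\lambda\|\cdot\|_0}(u^l-\hat\tau\nabla f(u^l))$ and put
> $$T_l=\operatorname{supp}(y^l),\quad r_l=\|\nabla_{T_l}f(y^l)\|,\quad\omega_l=\exp\big(-|\ln(r_l+2^{-l})|^{1/2}\big).$$
> Set $x^k=y^l$ and $\Delta=\omega_l/4$.
>
> **S2.** Compute the direction $d^k$ from $(T_l,x^k,p_l,\xi^l)$.
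>
> **S3.** If
> $$T_\tau(x^k)=T_l,\qquad\omega_l\|\nabla_{T_l}f(x^k)\|\le\|d^k\|\le\Delta,\qquad f(x^k)\le f(y^l)+\|d^k\|, \tag{3.3}$$
> set $x^{k+1}=x^k+d^k$ and $\Delta=\|d^k\|^2/\omega_l$, increase $k$ by 1, and go to S2.
>
> **S4.** Otherwise choose $u^{l+1}\in\mathbb R^{T_l}$ with $f(u^{l+1})\le f(y^l)-\delta\|u^{l+1}-y^l\|^2$. Increase $k$ and $l$ by 1, and go to S1.

The choice $u^{l+1}=y^l$ is always allowed in S4. The iterations with a given $l$ form *phase $l$*. The counter $k$ counts every direction, including rejected ones.

We say that the schedule *covers $m$* if every pair $(m,\xi)$ with integer vectors $\xi_j$ occurs infinitely often. Independent draws from a distribution giving each such pair positive mass have this property almost surely. One schedule can cover all even $m$, and $p_l\equiv2$ covers $m=2$. The proof only uses one recurring pair whose vectors avoid the zero sets of certain nonzero polynomials.

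## 4 Global convergence

Define
$$\rho:=\tfrac12\min\{\delta,\tfrac12(1/\hat\tau-L)\},\qquad D_l:=\|u^{l+1}-y^l\|+\|y^{l+1}-u^{l+1}\|.$$

**Lemma 4.1** (Descent property). *We have $\Phi(y^0)\le\Phi(u^0)$, and whenever phase $l$ ends,*
$$\Phi(y^{l+1})\le\Phi(y^l)-\rho D_l^2. \tag{4.1}$$
*If all phases end, then $D_l\to0$, $T_l$ is eventually constant, and $r_l=O(D_l)$ for large $l$ with $y^l$ in any fixed bounded set.*

*Proof.* The minimizing property of $y^l$ and (2.1) give
$$\Phi(y^l)\le\Phi(u^l)-\tfrac12(1/\hat\tau-L)\|y^l-u^l\|^2.$$
Step S4 gives $\Phi(u^{l+1})\le\Phi(y^l)-\delta\|u^{l+1}-y^l\|^2$. These imply (4.1).

If all phases end, then $D_l\to0$ because $\Phi$ is bounded below. Nonzero entries of $y^l$ have modulus at least $\sqrt{2\hat\tau\lambda}$, so $T_l$ is eventually constant. From then on $y^{l+1}=u^{l+1}-\hat\tau\nabla\phi(u^{l+1})$, so $\|\nabla\phi(u^{l+1})\|\le D_l/\hat\tau$. The last claim follows because $\nabla\phi$ is Lipschitz on bounded sets. ∎

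**Lemma 4.2** (Accepted steps). *All iterates of phase $l$ lie within $\omega_l/3$ of $y^l$. If phase $l$ is infinite, then $x^k$ converges to a $\tau$-stationary point $x^*$ with support $T_l$ and $\Phi(x^*)\le\Phi(y^l)$, and throughout the phase*
$$\|x^{k+1}-x^*\|\le(3/\omega_l)\|x^k-x^*\|^2. \tag{4.2}$$

*Proof.* The first accepted step has length at most $\omega_l/4$. Consecutive accepted steps satisfy $\|d^{k+1}\|\le\|d^k\|^2/\omega_l\le\|d^k\|/4$. This gives the first claim and the convergence of an infinite phase. It also gives
$$\|x^{k+1}-x^*\|\le\tfrac43\|d^{k+1}\|\le\tfrac13\|d^k\|.$$
Hence $\|x^k-x^*\|\ge\frac23\|d^k\|$, and (4.2) follows. Letting $k\to\infty$ in (3.3) yields $\nabla_{T_l}f(x^*)=0$ and $f(x^*)\le f(y^l)$. The first test in (3.3) then yields (2.2) with support $T_l$. ∎

In Lemmas 4.3–4.7, $x^*$ is a minimizer of order $m$, $T=\operatorname{supp}(x^*)$, $p=m$, and we normalize $\phi(x^*)=0$. For $y\in\mathbb R^T$ near $x^*$, let $\bar y$ be its nearest point in $X$ and put $e:=\|y-\bar y\|$. Constants in $O(\cdot)$ may depend on $f$, $x^*$, $m$ and $\xi$, but not on $y$.

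**Lemma 4.3** (Gradient inequality). *In both cases (A) and (B),*
$$h=O(e),\qquad e^{m-1}=O(h),\qquad\phi(y)^{1-1/m}=O(h). \tag{4.3}$$
*In particular, $\theta\to0$ and $e/\theta\to0$ as $y\to x^*$ with $y\notin X$.*

*Proof.* The first bound holds because $\nabla\phi(\bar y)=0$. By (2.3), the other two follow from $\phi(y)\le4eh$.

In case (B), convexity gives $\phi(y)\le eh$. In case (A), let $\phi_2$ be the Taylor polynomial of degree $m$ of $\phi$ at $x^*$. Then $(\phi-\phi_2)(y)=O(e^{m+1})$ and $\nabla(\phi-\phi_2)(y)=O(e^m)$. Proposition 1 for $\phi_2$ and (2.3) give $eh\ge\frac12\phi(y)-O(e^{m+1})\ge\frac14\phi(y)$.

Finally, $\theta=h^{1/m}$ is at least a constant times $e^{1-1/m}$. ∎

For case (A) we describe the ideal elimination that Algorithm 1 approximates. Start from $K_2=T$ and the polynomial $\phi_2$ just defined. Suppose that $\phi_j$ is analytic near $x^*$ in $\mathbb R^{K_j}$ and satisfies
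$$\tfrac c2\|x-x^*\|^m\le\phi_j(x)=O(\|x-x^*\|^j). \tag{4.4}$$
This holds for $j=2$. Let $P_j$ be the homogeneous part of degree $j$ of $\phi_j$ at $x^*$, possibly zero, and put
$$A_j:=\nabla^2\partial_{\xi_j}^{j-2}\phi_j(x^*)=(j-2)!\,\nabla^2P_j(\xi_j).$$
Call $\xi_j$ *admissible* if it maximizes the rank of $\nabla^2P_j$. This is automatic for $j=2$. In general it holds outside the zero set of a nonzero polynomial, so an admissible integer vector exists.

Let $J_j$ index the columns of $A_j$ that are not in the span of the preceding ones. Put $K_{j+2}=K_j\setminus J_j$ and $G_j:=\nabla_{J_j}\partial_{\xi_j}^{j-2}\phi_j$.

**Lemma 4.4** (Each layer gains two orders). *In case (A), let $\xi_j$ be admissible. Then $(A_j)_{J_j,J_j}$ is nonsingular, and near $x^*$ the set $\{G_j=0\}$ is an analytic graph $\Gamma_j^*(v)$, $v\in\mathbb R^{K_{j+2}}$, through $x^*$. The function $\phi_{j+2}:=\phi_j\circ\Gamma_j^*$ satisfies (4.4) with $j+2$ in place of $j$. Consequently, there is a list of admissible integer vectors, and $K_{m+2}=\emptyset$ for every admissible list.*

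*Proof.* Write $J=J_j$. The columns of $A_j$ indexed by $J$ are a basis of its range. By symmetry, the rows indexed by $J$ span its row space. So $(A_j)_{J,J}\,a=0$ implies $(A_j)_{K_j,J}\,a=0$ and hence $a=0$.

By (4.4), $G_j(x^*)=0$, and the implicit function theorem gives $\Gamma_j^*$. The tangent space of the graph at $x^*$ is $\ker(A_j)_{J,K_j}=\ker A_j$. By Proposition 2, $P_j$ vanishes there, so $\phi_{j+2}(v)=O(\|v-x^*\|^{j+1})$. Since $\phi_{j+2}\ge0$ and $j+1$ is odd, the part of degree $j+1$ vanishes too. The lower bound is inherited because $\|\Gamma_j^*(v)-x^*\|\ge\|v-x^*\|$.

For $\phi_{m+2}$, the two bounds in (4.4) are incompatible unless $K_{m+2}=\emptyset$. ∎

**Lemma 4.5** (Accuracy of Algorithm 1). *In case (A), fix an admissible list. For $y$ near $x^*$, Algorithm 1, as implemented, returns $d$ with $\|y+d-x^*\|=O(e^2)$.*

*Proof.* Assume $e>0$, since otherwise $d=0$. We first treat exact calls. We prove by induction that the algorithm finds the sets $K_j$ of Lemma 4.4 and that
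$$D^i(q_j-\phi_j)(y)=O(e^{m+1-i}),\qquad0\le i\le m. \tag{4.5}$$
For $j=2$ this follows from the Lipschitz continuity of $D^m\phi$. Suppose it holds at layer $j$. Since $q_j$ has degree at most $m$ and $\phi_j$ is a fixed analytic function, Taylor's formula extends (4.5) to all points within $O(e)$ of $x^*$. At such points,
$$B_j=A_j+O(e),\qquad\nabla_{J_j}\psi_j=G_j+O(e^{m+2-j}).$$

The distance from a column to the span of independent columns is locally Lipschitz in the entries. Since $e/\theta\to0$ and $\theta\to0$, step S1 selects exactly $J_j$, and $C_j$ is bounded.

Let $\|v-x^*\|=O(e)$ and put $\varepsilon_i=\|x^{(i)}-\Gamma_j^*(v)\|$ in (3.1), so that $\varepsilon_0=O(e)$. Within $O(e)$ of $x^*$, the derivative of $G_j$ in the variables $J_j$ is $(B_j)_{J_j,J_j}+O(e)$. Hence $\varepsilon_{i+1}\le O(e)\varepsilon_i+O(e^{m+2-j})$. After $m$ steps,
$$\Gamma_j(v)=\Gamma_j^*(v)+O(e^{m+2-j}). \tag{4.6}$$
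By (4.4), $\nabla\phi_j=O(e^{j-1})$ at these points. This compensates exactly for the loss in (4.6):
$$q_j(\Gamma_j(v))-\phi_{j+2}(v)=O(e^{m+1})+O(e^{j-1})\,O(e^{m+2-j})=O(e^{m+1}).$$

The polynomial $q_j\circ\Gamma_j$ has bounded degree and bounded coefficients. So $q_j\circ\Gamma_j-\phi_{j+2}$ has a bounded derivative of order $m+1$, and its Taylor polynomial of degree $m$ at $y$ is $O(e^{m+1})$ on the ball of radius $e$ about $y$. Rescale this ball to the unit ball and use the equivalence of norms on polynomials of degree at most $m$. This gives (4.5) at layer $j+2$.

Now $K_{m+2}=\emptyset$, each $\Gamma_j^*$ is Lipschitz and maps $x^*$ to $x^*$, and the error in (4.6) is $O(e^2)$ for all $j\le m$. The composition in S3 therefore equals $x^*+O(e^2)$.

It remains to include the difference quotients. In the exact run, the program of Lemma 3.1 has a fixed length and bounded intermediate values. Its operations are sums, products, calls, and inversions of matrices close to $(A_j)_{J_j,J_j}$. All of them are Lipschitz near these values, uniformly in $y$. For bounded $a$, the quotients change (3.2) by $O(h^2)=O(e^2)$, because $\nabla^2\phi$ has a Lipschitz derivative of order $m-2$. By induction over the operations, every computed value changes by $O(e^2)$. In particular, the computed $B_j$ is still $A_j+O(e)$, so the same sets $J_j$ are selected, and $d$ changes by $O(e^2)$. ∎

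For case (B), define
$$V_j:=\{v\in\mathbb R^T:\phi(x^*+tv)=o(t^{j-2})\text{ as }t\to0\},\qquad j=2,4,\dots,m+2.$$
These are nested subspaces with $V_2=\mathbb R^T$, since
$$0\le\phi(x^*+t(v+v'))\le\tfrac12\phi(x^*+2tv)+\tfrac12\phi(x^*+2tv').$$
Let $\Pi_j$ be the projector onto $V_j$. For $j\le m$ put $Q_j=\Pi_j-\Pi_{j+2}$, $z_j=\Pi_j\xi_j$, and
$$g_j(x):=\Pi_j\nabla\partial_{z_j}^{j-2}\phi(x),\qquad H_j(x):=\Pi_j\nabla^2\partial_{z_j}^{j-2}\phi(x)\,\Pi_j.$$
In this case, call the list *admissible* if each $H_j(x^*)$ is nonsingular on the range of $Q_j$.

**Lemma 4.6** (Flat subspaces). *In case (B), $X$ coincides with $x^*+V_{m+2}$ near $x^*$, and an admissible integer list exists. For an admissible list there is $\sigma>0$ such that, for all $\bar x\in X$ near $x^*$ and all even $j\le m$:*

(i) $g_j(\bar x)=0$;

(ii) $H_j(\bar x)=Q_jH_j(\bar x)Q_j\succeq\sigma Q_j$;

(iii) *if $j\le m-2$ and $v\in V_{j+2}$, then $DH_j(\bar x)[v]\,(I-Q_j)=0$.*

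*Proof.* The set $X$ is convex. For $x\in X$, the function $\phi(x^*+t(x-x^*))$ vanishes on $[0,1]$, so its first $m$ derivatives vanish at $0$. Thus $X\subseteq x^*+V_{m+2}$. If $x^*$ were not interior to $X$ in this affine space, there would be a unit vector $v\in V_{m+2}$ with $\langle v,x-x^*\rangle\le0$ on $X$. Then $\operatorname{dist}(x^*+tv,X)=t$ for $t>0$, and (2.3) would contradict $v\in V_{m+2}$.

For $\bar x\in X$ near $x^*$, both $2\bar x-x^*$ and $2x^*-\bar x$ therefore lie in $X$. Convexity gives $\phi(\bar x+tv)\le\frac12\phi(x^*+2tv)$, and the same inequality with $\bar x$ and $x^*$ exchanged. So $V_j$ is unchanged if $x^*$ is replaced by $\bar x$ in its definition.

(i) For $v\in V_j$, the derivatives of $\phi(\bar x+tv)$ at $0$ vanish up to order $j-2$. That of odd order $j-1$ vanishes because $\phi\ge0$. By polarization,
$$D^i\phi(\bar x)=0\ \text{ on }V_j\qquad(i\le j-1). \tag{4.7}$$

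(ii) On $V_j$, the polynomial
$$P(v):=D^j\phi(\bar x)[v^j]/j!=\lim_{t\to0}\phi(\bar x+tv)/t^j$$
is convex and nonnegative, with zero set $V_{j+2}$. For $z\in V_j$, $v\in V_{j+2}$ and $0<t<1$,
$$P(z+v)\le(1-t)P\big(z/(1-t)\big)+tP(v/t)=(1-t)^{1-j}P(z).$$
Letting $t\to0$, and repeating with $-v$, gives $P(z+v)=P(z)$. Hence
$$D^j\phi(\bar x)[v,\cdot,\dots,\cdot]=0\ \text{ on }V_j\qquad(v\in V_{j+2}). \tag{4.8}$$
On $V_j$ we have $H_j(\bar x)=(j-2)!\,\nabla^2P(z_j)$, so $H_j(\bar x)=Q_jH_j(\bar x)Q_j\succeq0$.

Take $\bar x=x^*$. On the range of $Q_j$, $P$ is positive away from zero and grows superlinearly, so its gradient maps this space onto itself. By Sard's theorem, its Hessian determinant there is a nonzero polynomial, and for $j=2$ it is constant. So admissible integer vectors exist. Continuity of $H_j$ gives $\sigma$.

(iii) For $z\in V_j$ and $v\in V_{j+2}$, the function $t\mapsto D^2\phi(\bar x+tz)[v,v]$ is nonnegative by convexity. Its derivatives at $0$ vanish up to order $j-2$ by (4.7) and (4.8). So the derivative of odd order $j-1$ vanishes as well, that is, $D^{j+1}\phi(\bar x)[z^{j-1},v,v]=0$. Polarizing in $z$ and in $v$ gives $DH_j(\bar x)[v]\,\Pi_{j+2}=0$. Finally, $H_j(I-\Pi_j)\equiv0$ and $I-Q_j=(I-\Pi_j)+\Pi_{j+2}$. ∎

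**Lemma 4.7** (Accuracy of Algorithm 2). *In case (B), fix an admissible list. For $y$ near $x^*$, Algorithm 2 returns $d$ with $\|y+d-\bar y\|=O(e^2)$.*

*Proof.* Assume $e>0$ and put $a=y-\bar y$. By Lemma 4.6, $\Pi_{m+2}a=0$. We show that at the start of layer $j$,
$$w_j=\bar y+\Pi_ja+O(e^2),\qquad\hat\Pi_j=\Pi_j+O(e^2). \tag{4.9}$$
This is clear for $j=2$. Assume it at layer $j$, so that $z=z_j+O(e^2)$ in S1. The central difference has the representation
$$\psi_j(x)=\int_{[-1/2,1/2]^{j-2}}\partial_z^{j-2}\phi\big(x+(t_1+\dots+t_{j-2})hz\big)\,dt.$$
The shifts have mean zero and size $O(h)=O(e)$. Such averaging changes a Lipschitz map by $O(e)$, and a map with Lipschitz derivative by $O(e^2)$. Hence, within $O(e)$ of $\bar y$,
$$b_j=g_j+O(e^2),\qquad B_j=H_j+O(e),\qquad B_j=H_j+O(e^2)\ \text{ if }j\le m-2. \tag{4.10}$$

Let $A=H_j(\bar y)$ and $B=B_j(w_j)=A+O(e)$. By (4.9), (4.10) and Lemma 4.6(i),
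$$b_j(w_j)=Aa+O(e^2)=Ba+O(e^2).$$
Proposition 3 applies by Lemmas 4.3 and 4.6(ii), and gives $E_\theta(B)=Q_j+O(e)$. Therefore
$$w_{j+2}=w_j-E_\theta(B)a+O(e^2)=\bar y+\Pi_{j+2}a+O(e^2).$$

If $j=m$, the claim follows from $\Pi_{m+2}a=0$. If $E_\theta(B)=\hat\Pi_j$, then the projector $\Pi_{j+2}=\Pi_j-Q_j$ is $O(e)$ and hence zero, and the claim follows again.

Otherwise $j\le m-2$, and (4.10) gives
$$B':=B_j(w_{j+2})=A+DH_j(\bar y)[\Pi_{j+2}a]+O(e^2).$$
By Lemma 4.6(ii) and (iii), $B'(I-Q_j)=O(e^2)$. Proposition 3 yields $E_\theta(B')=Q_j+O(e^2)$. Thus $\hat\Pi_{j+2}=\Pi_{j+2}+O(e^2)$, which completes the induction. ∎

We can now prove the main results. The first needs no local assumption.

**Theorem 4** (Stationarity and identification). *For any schedule, the index set used by LBNL0R is eventually a fixed set $T_\infty$. Every accumulation point $x^*$ of $\{x^k\}$ is $\tau$-stationary, has support $T_\infty$, and satisfies $\Phi(x^*)\le\Phi(u^0)$.*

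*Proof.* If some phase is infinite, use Lemmas 4.1 and 4.2. Otherwise $T_l=T_\infty$ for large $l$. Take a subsequence of $\{x^k\}$ tending to $x^*$. The corresponding $y^l$ are bounded, by Lemma 4.2 and $\omega_l\le1$. By Lemma 4.1, $r_l\to0$ and $\omega_l\to0$ along them. So these $y^l$, and the corresponding $u^l$, tend to $x^*$.

Passing to the limit in S1 shows that $x^*$ has support $T_\infty$ and is $\hat\tau$-stationary. By (2.2) it is $\tau$-stationary. The bound on $\Phi(x^*)$ follows from Lemma 4.1. ∎

**Theorem 5** (Global convergence). *Let an accumulation point $x^*$ of LBNL0R be a minimizer of order $m$, and let the schedule cover $m$. Suppose that case (A) holds and Algorithm 1 is used, or that case (B) holds and Algorithm 2 is used. Then:*

(i) *$x^k\to x^*$, and $x^*$ is a local minimizer of (1.1), strict in case (A);*

(ii) *the full step $x^{k+1}=x^k+d^k$ is accepted for all large $k$.*

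*Proof.* Points near $x^*$ have supports containing $T=\operatorname{supp}(x^*)$. A larger support raises the penalty by at least $\lambda$, which exceeds the local variation of $f$. On the same support, (2.3) applies. This proves the claims on minimality.

By Lemma 4.2, it remains to show that some phase is infinite. Suppose that all phases end, and normalize $f(x^*)=0$. By the proof of Theorem 4, $x^*$ is a $\hat\tau$-stationary accumulation point of $\{y^l\}$, and $T_l=T$ for large $l$.

*Step 1: $y^l\to x^*$.* We use the standard length argument (see [4]). For large $l$, $a_l:=\phi(y^l)$ decreases to $0$. If $y^l$ lies in a small ball $U'$ about $x^*$, then $a_l^{1-1/m}=O(r_l)=O(D_l)$ by (4.3) and Lemma 4.1. For $a_l>0$, concavity and (4.1) give
$$a_l^{1/m}-a_{l+1}^{1/m}\ge\tfrac\rho m\,a_l^{1/m-1}D_l^2\ge c'D_l$$
with a constant $c'>0$. If $a_l=0$, then $D_l=0$ and the outer inequality still holds.

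Choose a large $l_0$ for which $\|y^{l_0}-x^*\|+a_{l_0}^{1/m}/c'$ is smaller than the radius of $U'$. By induction all later $y^l$ lie in $U'$ and $\sum D_l<\infty$. Hence $y^l\to x^*$.

*Step 2: a late phase does not end.* Now $\omega_l\to0$. Every positive power of $s$ is $o(\exp(-|\ln s|^{1/2}))$ as $s\downarrow0$, so (4.3) gives
$$\operatorname{dist}(y^l,X)=O(r_l^{1/(m-1)})=o(\omega_l). \tag{4.11}$$
Fix an admissible integer list $\xi$, and take a large $l$ with $(p_l,\xi^l)=(m,\xi)$. Put $e_k=\operatorname{dist}(x^k,X)$. The iterates of phase $l$ lie within $\omega_l/3$ of $y^l$, so Lemma 4.5 or 4.7 applies to all of them. With $C$ independent of $k$ and $l$,
$$\operatorname{dist}(x^k+d^k,X)\le Ce_k^2,\qquad\tfrac12e_k\le\|d^k\|\le2e_k.$$
For $l$ large, every test in (3.3) then holds at every iterate of the phase:

- Since $x^*$ is $\hat\tau$-stationary and $\tau<\hat\tau$, the number $|x_i^*-\tau\nabla_if(x^*)|$ is strictly above $\sqrt{2\tau\lambda}$ on $T$ and strictly below it off $T$. So $T_\tau(x^k)=T$.
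- We have $\omega_l\|\nabla\phi(x^k)\|=O(\omega_le_k)\le\|d^k\|$.
- The first direction has length at most $\omega_l/4$ by (4.11). Each later one satisfies $\|d^k\|\le2Ce_{k-1}^2\le8C\|d^{k-1}\|^2\le\|d^{k-1}\|^2/\omega_l$.
- By (2.1) at the nearest point of $X$, and since $f(y^l)\ge0$, we have $f(x^k)\le\frac L2e_k^2\le f(y^l)+\|d^k\|$.

Thus phase $l$ is infinite, a contradiction. ∎

**Theorem 6** (Quadratic convergence). *Under the assumptions of Theorem 5, there is $C>0$ such that*
$$\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2\qquad\text{for all large }k.$$
*All these iterations use one fixed depth $p$, and $p=m$ for a schedule with $p_l\equiv m$. Regardless of $n$ and $|T|$, each evaluates at most $p^{O(p)}$ Hessian blocks with Algorithm 1 and fewer than $p^2/2$ with Algorithm 2.*

*Proof.* By Theorem 5 the last phase is infinite, so (4.2) applies. The counts are those of Section 3. ∎

In particular, suppose that near an accumulation point $f$ is $\ell_*$-strongly convex with an $M_*$-Lipschitz Hessian, as in [1], and take $p_l\equiv2$. Theorems 4–6 apply with $m=2$. Since $\theta\to0$, both routines eventually return $-[\nabla_T^2f]^{-1}\nabla_Tf$ from one Hessian block, and the usual Newton estimate gives $C=M_*/(2\ell_*)$. This recovers the rate of [1, Theorem 5], for every $\tau<1/L$.

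## 5 An example and a lower bound

Let $n=1$, $f(x)=\sqrt{1+(x-1)^4}$ and $2\tau\lambda<1$. This loss is convex and strongly smooth, and $x^*=1$ has order $4$. With $t=x-1$ we have $f'=2t^3+O(t^7)$ and $f''=6t^2+O(t^6)$.

For $T=\{1\}$, the acceptance test [1, (3.4)] of MBNL0R reduces to $f''\ge\delta$, which fails near $x^*$. That method then takes gradient steps with $t_{k+1}=t_k(1-O(t_k^2))$, so it is sublinear. Removing the test does not restore a fast rate. Any step $-\alpha f'/(f''+\mu)$ with $0\le\alpha\le1$ and $\mu\ge0$ has $t_{k+1}/t_k\ge\frac23-o(1)$. Theorem 6 applies to this example with $m=4$.

The next result shows that Lipschitz continuity of $D^m\phi$ cannot be weakened to continuity. Its proof is a resisting-oracle construction.

**Theorem 7** (Lower bound). *Let $n=1$ and let $m\ge2$ be even. Consider a deterministic method that chooses each query point $s_k$ from the values of $f,f',\dots,f^{(m)}$ at $s_1,\dots,s_{k-1}$. There is a convex, strongly smooth $f\in C^m$ for which (1.1) has a unique global minimizer $x^*$, (2.3) holds with $X=\{x^*\}$, and*
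$$|s_k-x^*|\ge\kappa^k/(k!)^2\qquad(k\ge1).$$
*Here $\kappa>0$ is an absolute constant.*

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Choose $0<\eta\le\frac13$ with $\eta\|\chi'\|_\infty\le\frac12$ and $\eta\|\chi''\|_\infty\le\frac18$. Put $\eta_k=\eta/k^2$, $R_0=1$ and $R_k=\eta_kR_{k-1}/2$.

We construct intervals $I_k=[c_k-R_k,c_k+R_k]$ and smooth convex functions $f_k$ equal to $(x-c_k)^m$ on $I_k$. Start with such an $f_0$ having a bounded second derivative. Translate it so that $0\notin I_0$ and $f_0(0)>\lambda$. On $I_0$ we write $f_k=\zeta_k^m$, with $\zeta_0=x-c_0$, and outside $I_0$ we keep $f_k=f_0$.

Given $f_{k-1}$, let $s_k$ be the $k$th query of the method on $f_{k-1}$. Choose $c_k=c_{k-1}\pm\eta_kR_{k-1}$ with $|s_k-c_k|\ge2R_k$, and set
$$\zeta_k(x)=\zeta_{k-1}(x)-(c_k-c_{k-1})\,\chi\big((x-c_{k-1})/R_{k-1}\big).$$
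The interval $I_k$ lies in the middle half of $I_{k-1}$. Thus $\zeta_k=x-c_k$ on $I_k$, and $\operatorname{dist}(s_k,I_k)\ge R_k$. On $I_{k-1}$ we have $\zeta_k'\ge\frac12$ and $|\zeta_k\zeta_k''|\le\frac14$. Hence
$$f_k''=m\zeta_k^{m-2}\big((m-1)(\zeta_k')^2+\zeta_k\zeta_k''\big)\ge0.$$
By induction $\zeta_k'\ge\frac12$ on all of $I_0$, so $f_k(x)\ge2^{-m}|x-c_k|^m$ there.

With $t=(x-c_{k-1})/R_{k-1}$,
$$f_k-f_{k-1}=R_{k-1}^m\big[(t\mp\eta_k\chi(t))^m-t^m\big].$$
Its derivatives in $x$ up to order $m$ are $O(\eta_k)$, which is summable. So $f_k$ converges in $C^m$ to a convex $f$ with bounded second derivative. At the common point $x^*$ of the $I_k$ we have $f(x^*)=0$, and $f(x)\ge2^{-m}|x-x^*|^m$ on $I_0$. Since $f(0)>\lambda$, $x^*$ is the unique global minimizer of (1.1).

Finally, $f=f_k$ outside $I_k$, and $s_1,\dots,s_k\notin I_k$. So the method makes the same queries on $f$, and $|s_k-x^*|\ge R_k=(\eta/2)^k/(k!)^2$. ∎

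Suppose that a method makes boundedly many queries per iteration, and count its iterates among them. On this $f$, its $k$th error is at least $\exp(-O(k\ln k))$. It therefore cannot converge to $x^*$ with any Q-order above one.

## 6 Conclusion

For problem (1.1), local strong convexity and a Lipschitz Hessian can be replaced by growth of any even order $m$ and a Lipschitz $m$th derivative. Global convergence and the Q-quadratic rate are retained, and the number of Hessian blocks per iteration stays independent of the dimension. Continuity of the $m$th derivative is not enough for any deterministic method.

The results are asymptotic and assume exact arithmetic. The constants in the rate may depend on the dimension, and the difference quotients would need extended precision in practice. We report no numerical experiments. Minimizers that are both nonisolated and nonconvex are not covered, and we do not know the best dependence of the cost on $m$.
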